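# The Spectrum of Matrix-valued Iterative Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random walk on symmetric $n\times n$ matrices that describes the error of the Leventhal–Lewis Hessian estimator. Stich, Müller and Gärtner computed its mean and the expected squares of its trace and Frobenius norm. We show that, for every start and every number of steps, each eigenvalue of the normalized iterate behaves like that of an explicit deformed Gaussian matrix. The error decreases to $n^\varepsilon$ eigenvalue spacings. This gives rigidity and the Tracy–Widom law beyond a sharp threshold of $\frac12n^2\ln n$ steps, and GOE gap statistics after $O(n^2\ln n)$ steps. It also gives a spectral norm bound with a dimension-free prefactor. Finally, we compute $\mathbb E[X_k^2]$ exactly and show that the Frobenius norm stops concentrating after order $n^4$ steps.

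## 1 Introduction

Fix $n\ge3$ and a symmetric matrix $X_0\neq0$ in $\mathbb R^{n\times n}$. Draw independent uniform unit vectors $\mathbf u_0,\mathbf u_1,\dots$ and iterate
$$X_{k+1}=X_k-(X_k\bullet U_k)U_k,\qquad U_k=\mathbf u_k\mathbf u_k^T,\tag{1}$$
where $A\bullet B=\operatorname{Tr}[A^TB]$. Each step removes the component of $X_k$ along $U_k$. Following Stich, Müller and Gärtner [17], we call this walk the *Matrix Random Projection scheme (MRP)*. It goes back to Leventhal and Lewis [14].

The main theorem of [17] gives formulas for $\mathbb E[\operatorname{Tr}[X_k]]$, $\mathbb E[X_k]$, $\mathbb E[\|X_k\|_F^2]$ and $\mathbb E[\operatorname{Tr}[X_k]^2]$, and an upper bound on $\mathbb E[X_k^2]$. It leaves single trajectories open. Here we describe all eigenvalues of $X_k$ itself.

The rest of this section collects basic properties of the walk and explains what to expect. Section 2 contains the main results, Section 3 applies them to Hessian estimation, and Section 4 discusses related methods. Appendices A and B contain auxiliary proofs and moment computations. Appendix C contains the derivative bounds used for the main theorem.

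### 1.1 First observations

We write $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ for the eigenvalues, $\|X\|$ for the spectral norm and $X^\circ=X-\frac1n\operatorname{Tr}[X]I_n$ for the traceless part. Put $T_k=\operatorname{Tr}[X_k]$ and $N_k=\|X_k\|_F$. The sequence $N_k$ is nonincreasing and almost surely positive. Let
$$\alpha=\frac1n,\qquad\beta=\frac1{n(n+2)},\qquad k_0=\lceil2n\ln n\rceil .$$

A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-D})$ for every fixed $D$. An event holds *with overwhelming probability (w.o.p.)* if its complement has negligible probability. We write $A\prec B$ or $A=O_\prec(B)$ if $|A|\le n^\varepsilon B$ w.o.p. for every fixed $\varepsilon>0$. All asymptotic statements refer to $n\to\infty$ and are uniform in $X_0$, $k$ and all indices.

The trace disappears within the first $k_0$ steps. The effect of this phase on the iterate is described by
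$$B_k=X_0-\alpha T_0\sum_{j<k}(1-\alpha)^jU_j.\tag{2}$$
For a traceless start, $B_k=X_0$.

**Remark 1.1.**

1. *$T_k=(1-\alpha)^kT_0+O_\prec(n^{-1/2}N_0)$. For $k\ge k_0$ we have $T_k\prec n^{-1/2}N_k$.*
2. *$\|X_k-B_k\|\prec(1+k/n)N_0/n$ for $k\le n^2$.*
3. *$\|B_k-X_0\|\le8\alpha|T_0|$ w.o.p., and $\|B_k-B_{k_0}\|\le n^{-3/2}N_0$ for $k\ge k_0$.*

The proof is in Appendix A.

### 1.2 Convergence in Frobenius norm

Leventhal and Lewis proved $\mathbb E[N_k^2]\le(1-2\beta)^kN_0^2$. The exact value was found in [17, 18] by diagonalizing a recurrence for $N_k^2$ and $T_k^2$. We use the slow mode of that recurrence as a squared norm. Let $c_n$ be the smaller root of $2c^2-(2n+1)c+1=0$, so that $\frac1{2n+1}\le c_n\le\frac1{2n}$. Set
$$V_k=N_k^2-c_nT_k^2,\qquad\varrho=1-2\beta(1+c_n).\tag{3}$$
The rate $\varrho$ is called $\lambda_2$ in [17]. We always have $\frac12N_k^2\le V_k\le N_k^2$. For $k\ge k_0$, Remark 1.1 gives $V_k=N_k^2(1+O_\prec(n^{-2}))$.

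**Remark 1.2.** *The sequence $\varrho^{-k}V_k$ is a martingale, and for $k\le n^4$,*
$$\ln\frac{V_k}{\varrho^kV_0}\prec\frac1n+\frac{\sqrt k}{n^2}.$$

The martingale property is implicit in [17]. Both claims are proved in Appendix A.

### 1.3 Motivation

The Frobenius norm determines $\|X_k\|$ only up to a factor $\sqrt n$. The mean does not close this gap. In the time scale $t=\beta k$, the traceless part of $\mathbb E[X_k]$ decays like $e^{-2t}$, whereas $N_k$ decays like $e^{-t}$. For large $t$, almost all of $X_k$ is therefore fluctuation.

This fluctuation is a sum of many small rank-one terms, which suggests a Gaussian approximation. However, the coefficient of each term depends on its own direction and on the entire past. We show that the approximation nevertheless holds nearly down to the distance between neighboring eigenvalues.

## 2 Convergence of the spectrum

Let $W$ be a symmetric matrix, independent of the walk, with independent entries $W_{ij}\sim\mathcal N(0,\beta)$ for $i<j$ and $W_{ii}\sim\mathcal N(0,2\beta)$. Thus $\sqrt{n+2}\,W$ belongs to the Gaussian orthogonal ensemble (GOE), with limiting spectrum $[-2,2]$. Throughout, we set
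$$t=\beta k,\qquad\hat X_k=\frac{X_k}{\sqrt{V_k}},\qquad M_k=e^{-t}\frac{B_k}{\sqrt{V_0}}+\sqrt{1-e^{-2t}}\;W.\tag{4}$$

For $w\in\mathbb R^n$ with $\|w\|_1\le1$, let $\Lambda_w(Y)=\sum_iw_i\lambda_i(Y)$. Two random symmetric matrices $Y,Y'$ are *$\Delta$-close* if, uniformly in such $w$ and in $x\in\mathbb R$,
$$\Pr[\Lambda_w(Y)\ge x+\Delta]\le(1+o(1))\Pr[\Lambda_w(Y')\ge x]+\mathrm{negl},\tag{5}$$
and the same holds with $Y$ and $Y'$ exchanged.

This covers both tails of every eigenvalue and every gap. It transfers limit laws as well as bounds that hold w.o.p. By Weyl's inequality, a perturbation whose norm is at most $\Delta'$ w.o.p. increases $\Delta$ by at most $\Delta'$.

### 2.1 The main theorem

**Theorem 2.1.** *Fix $\varepsilon>0$. Uniformly over all symmetric $X_0\ne0$ and all $k\ge0$, the matrices $\hat X_k$ and $M_k$ are $\Delta_k$-close, where*
$$\Delta_k=n^{\varepsilon}\left(\frac{e^{-t}}{n}+\frac1{n^{3/2}}\right).$$

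For comparison, the spectrum of $W$ has width of order $n^{-1/2}$ and mean spacing of order $n^{-3/2}$. After the initial phase, a single step of the normalized walk has size about $1/n$.

The next result holds in every dimension. It replaces the inequality in [17, Theorem 2.1(v)] by an identity.

**Theorem 2.2.** *Let $n\ge3$ and*
$$\delta=\frac1{n(n+4)},\qquad\chi=\sqrt{(n+2)^2-\frac{64}{n+2}},\qquad\theta_\pm=1-\frac\delta2(n+10\mp\chi).$$
*Then, with $\mathbb E[N_k^2]$ given by [17, Theorem 2.1(iii)],*
$$\mathbb E[X_k^2]=\alpha\mathbb E[N_k^2]I_n+\frac{\theta_+^k+\theta_-^k}2(X_0^2)^\circ+\frac{\theta_+^k-\theta_-^k}{2\chi}\Big((n+2)(X_0^2)^\circ-4T_0X_0^\circ\Big).$$

### 2.2 Estimates and simplifications

If the initial trace is moderate, all eigenvalues follow deterministic curves up to about the size of one step.

**Corollary 2.3.** *If $|T_0|\le N_0$, then*
$$\max_i\Big|\lambda_i(\hat X_k)-\mathbb E\,\lambda_i\big(e^{-t}\hat X_0+\sqrt{1-e^{-2t}}\,W\big)\Big|\prec\frac1n .$$

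*Proof.* By Remark 1.1(3), replacing $B_k$ by $X_0$ changes $M_k$ by $O_\prec(1/n)$. Now apply Lemma B.2(1) and Theorem 2.1 with $w$ a signed coordinate vector. □

Later the start is forgotten. Let $\rho_{\rm sc}$ be the semicircle density on $[-2,2]$, and define $\gamma_i\in[-2,2]$ by $\int_{\gamma_i}^2\rho_{\rm sc}=i/n$.

**Corollary 2.4.** *Write $t=\frac12\ln n+h$.*

1. *If $h\to\infty$, then for arbitrary $X_0$,*
$$\sqrt n\,\lambda_i(\hat X_k)-\gamma_i\prec n^{-2/3}\min(i,n+1-i)^{-1/3},$$
*and $n^{2/3}(\sqrt n\,\lambda_1(\hat X_k)-2)$ converges in distribution to the GOE Tracy–Widom law.*
2. *If $X_0=\mathbf v\mathbf v^T$ and $h\to h_0\in(-\infty,0)$, then $\sqrt n\,\lambda_1(\hat X_k)\to2\cosh h_0>2$ in probability. Hence the threshold in (1) is sharp.*
3. *If $t\ge3\ln n$ and $i/n$ stays in a compact subset of $(0,1)$, then for every $\psi\in C_c^\infty(\mathbb R)$,*
$$\mathbb E\,\psi\big(n^{3/2}(\lambda_i-\lambda_{i+1})(\hat X_k)\big)-\mathbb E\,\psi\big(n^{3/2}(\lambda_i-\lambda_{i+1})(W)\big)\to0 .$$

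*Proof of (1) and (2).* Let $A=e^{-t}B_k/\sqrt{V_0}$. In case (1), Remark 1.1(3) gives $n\|A\|_F^2\le162e^{-2h}\to0$ w.o.p. Since $\operatorname{Tr}[B_k]=(1-\alpha)^kT_0$ and $e^{-2t}\le1/n$, we have $\|M_k-A^\circ-W\|\prec n^{-3/2}$.

Both assertions of (1) are known with $W$ in place of $\hat X_k$ [9, 20]. Lemma B.2(3), applied conditionally on $A$, transfers them to $A^\circ+W$. Theorem 2.1 then transfers them to $\hat X_k$, because $\sqrt n\,\Delta_k\le2n^{\varepsilon-1}$.

In case (2), take $\|\mathbf v\|=1$. Then $\sqrt nM_k$ differs in norm from $e^{-h_0}\mathbf v\mathbf v^T+\sqrt nW$ by $o(1)$ in probability. For $\theta>1$, the largest eigenvalue of $\theta\mathbf v\mathbf v^T+\sqrt nW$ tends to $\theta+1/\theta$ [6]. Apply Theorem 2.1. □

Part (3) is proved at the end of the next subsection.

### 2.3 Proof of the main theorem

We run the walk for part of the time and replace the remaining steps by Gaussian noise. A smooth test function hardly changes along this interpolation, provided the eigenvalues do not cluster. Closeness at one scale rules out clustering well enough to prove closeness at a slightly smaller scale, so the argument can be iterated.

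**The interpolation.** Fix $\varepsilon\in(0,\frac12)$ and put $\kappa=\varepsilon/C_0$ for a large absolute constant $C_0$. We write $A\lesssim B$ if $A\le n^{C\kappa}B$ for large $n$, where $C$ is an absolute constant independent of $C_0$. For now we assume
$$N_0=1,\qquad|T_0|\le n^{-1/2+\kappa},\qquad n^{1+\varepsilon}\le K\le K_1:=\lceil2\beta^{-1}\ln n\rceil,$$
where $K$ is the number of steps. Put $\sigma^2=1-e^{-2\beta K}$ and $r=e^{-\beta K}+n^{-1/2}$. Considering the cases $\beta K\le1$ and $\beta K>1$ separately gives
$$K\lesssim n^2\sigma^2,\qquad n^{-1/2}/\sigma\le C\min(r,n^{-\varepsilon/2}).\tag{6}$$

For real $s\in[0,K]$ and integers $j\ge0$, define
$$a_s=e^{\beta(2s-K)},\qquad\nu_s=e^{-\beta(K-s)},\qquad Y_{s,j}=a_sX_j^\circ+\sqrt{1-\nu_s^2}\,W^\circ .$$
The endpoints are $Y_{K,K}=e^{\beta K}X_K^\circ$ and $Y_{0,0}=A+\sigma W^\circ$, where $A=e^{-\beta K}X_0^\circ$ satisfies $\|A\|_F\le r$.

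Call $(s,j)$ *admissible* if $|j-s|\le n\ln^2n$. For such pairs, Remark 1.2 gives $V_j=e^{-2\beta j}V_0(1+O_\prec(1/n))$. Remark 1.1(1) gives $|T_j|\lesssim n^{-1/2}N_j$ w.o.p.; for $j<k_0$ this uses the assumption on $T_0$. Hence $X=a_sX_j$ satisfies, w.o.p.,
$$\big|\|X\|_F^2-\nu_s^2\big|\lesssim n^{-1},\qquad|\operatorname{Tr}[X]|\lesssim n^{-1/2},\qquad\|X-Y_{s,j}\|\lesssim n^{-1/2}.\tag{7}$$

**The test function.** Let $f(y)=1/(1+e^{-y})$. For a scale $\eta>0$, define the smoothed eigenvalue $\mu_i(Y)$ as the unique solution $\mu$ of
$$\sum_lf\Big(\frac{\lambda_l(Y)-\mu}\eta\Big)=i-\frac12,\qquad\text{and set}\qquad F(Y)=f\Big(\frac{\sum_iw_i\mu_i(Y)-x}\eta\Big).$$
By Lemma C.1, with $\ell=2\eta\ln^2n$,
$$\mathbf 1\{\Lambda_w\ge x+\ell\}-\mathrm{negl}\le F\le\mathbf 1\{\Lambda_w\ge x-\ell\}+\mathrm{negl}.\tag{8}$$
Let $G(s,j)=\mathbb E[F(Y_{s,j})]$.

**Lemma 2.5.** *Let $(s,j)$ be admissible, and suppose that $Y_{s,j}$ and $Y_{0,0}$ are $\Delta$-close with $r/n\le\Delta\le n^\kappa$. Take $\eta=n^{-2\kappa}\Delta$ and put $\Theta=(r+\eta)/(n\eta)$. Then, uniformly in $w$ and $x$,*
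$$|\partial_sG(s,j)+G(s,j+1)-G(s,j)|\lesssim\frac\Theta KG(s,j)+\mathrm{negl},\tag{9}$$
$$|G(s,j+1)-G(s,j)|\lesssim\frac\Theta nG(s,j)+\mathrm{negl}.\tag{10}$$

*Proof.* Write $X=a_sX_j$, $Y=Y_{s,j}$ and $\lambda_l=\lambda_l(Y)$.

*Step 1: the spectrum of $Y$.* Closeness and Lemma B.2(1) give, w.o.p. for all $l$,
$$|\lambda_l-\lambda_l(A)|\lesssim n^{-1/2}+\eta,\qquad\text{and hence}\qquad\|X\|+\|Y\|\lesssim r+\eta.\tag{11}$$
Next apply closeness to half the difference of two eigenvalues. With Lemma B.2(2), this gives w.o.p., for all $l<l'$,
$$\lambda_l-\lambda_{l'}\ge\sigma n^{-3/2}\big(n^{-\kappa}(l'-l)-1\big)-2\Delta .$$
As $\Delta\ge n^{-3/2}$, every interval of length $L\ge\Delta$ contains $\lesssim n^{3/2}L/\sigma$ eigenvalues. Summing over dyadic distances from a point $y$ yields
$$q:=\sup_y\sum_l\frac1{\eta+|y-\lambda_l|}\lesssim\frac{n^{3/2}}\sigma\Big(\frac\Delta\eta+\ln n\Big)\lesssim\frac{n^{3/2}}\sigma.\tag{12}$$

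*Step 2: the expansion.* Let $\mathbf u=\mathbf u_j$, $U=\mathbf u\mathbf u^T$ and $\xi=X\bullet U$, so that $Y_{s,j+1}=Y-\xi U^\circ$. Let $p_l=\langle\mathbf u,\mathbf e_l\rangle^2$, where the $\mathbf e_l$ are orthonormal eigenvectors of $Y$. By Lemma C.2, the $m$-th derivative of $F$ at $Y$ in direction $U^\circ$ is a homogeneous polynomial $P_m$ of degree $m$ in the $p_l$.

The centered matrices $U^\circ$ and $W^\circ$ have the same covariance, by Lemma B.1(1). The heat equation for the Gaussian part therefore gives
$$\partial_sG(s,j)=\mathbb E\big[2\beta\,DF(Y)[X^\circ]-\beta\nu_s^2\,\mathbb E_{\mathbf u}P_2\big].\tag{13}$$
On the other hand, $\mathbb E_{\mathbf u}[\xi U^\circ]=2\beta X^\circ$. Taylor's formula with fourth-order remainder $R$ gives
$$\mathbb E_{\mathbf u}F(Y-\xi U^\circ)-F(Y)=-2\beta\,DF(Y)[X^\circ]+\tfrac12\mathbb E_{\mathbf u}[\xi^2P_2]-\tfrac16\mathbb E_{\mathbf u}[\xi^3P_3]+\mathbb E_{\mathbf u}R .$$
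Thus the expression inside the absolute value in (9) is the expectation of
$$\tfrac12\mathbb E_{\mathbf u}\big[(\xi^2-2\beta\nu_s^2)P_2\big]-\tfrac16\mathbb E_{\mathbf u}[\xi^3P_3]+\mathbb E_{\mathbf u}R.\tag{14}$$

We always have $q\le n/\eta$ and $\|X\|_F\le2n^2$. So all terms above are bounded by a fixed power of $n$, for every pair $(s,j)$, and events of negligible probability can be discarded. We assume (7), (11) and (12) from now on.

*Step 3: the second-order term.* We have $\|X\mathbf e_l\|^2\le2\lambda_l^2+2\|X-Y\|^2$. With $z_l=\lambda_l^2+1/n$, Lemma B.1(3) and (7) give
$$\big|\mathbb E_{\mathbf u}[(\xi^2-2\beta\nu_s^2)p_lp_{l'}]\big|\lesssim n^{-4}(z_l+z_{l'}).$$
By (11), $z_l+z_{l'}\lesssim n^{-1}+\eta^2+\lambda_{l'}(A)^2+(\lambda_l-\lambda_{l'})^2$. Therefore
$$\max_l\sum_{l'}\frac{z_l+z_{l'}}{\eta+|\lambda_l-\lambda_{l'}|}\lesssim\frac qn+n\eta+\frac{r^2}\eta+n\|Y\|\lesssim n(r+\eta).$$
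The last step uses (6), (12) and $r/n\lesssim\eta$. By Lemma C.2(2), the first term of (14) is $\lesssim F(Y)\Theta/n^2$ in absolute value.

*Step 4: the higher-order terms.* Lemmas B.1(3) and C.2(1) give
$$|\mathbb E_{\mathbf u}[\xi^3P_3]|\lesssim F(Y)\frac{q^2(r+\eta)}{\eta n^6}\lesssim F(Y)\frac\Theta{n^2\sigma^2}.$$
W.o.p. over $\mathbf u$, both $|\xi|$ and $\max_lp_l$ are $\lesssim1/n$. Then $|\xi|\,q\max_lp_l\lesssim n^{-\varepsilon/2}$ by (6), so Lemma C.2(3) applies. Using (6) again,
$$|R|\lesssim F(Y)\frac{q^3}{\eta n^8}\lesssim F(Y)\frac{n^{-1/2}/\sigma}{\eta n^3\sigma^2}\lesssim F(Y)\frac\Theta{n^2\sigma^2}.$$
Since $K\lesssim n^2\sigma^2$, this proves (9).

By Lemmas C.1 and C.2(1), the integrand of (13) is in absolute value
$$\lesssim\frac{F(Y)}\eta\Big(\frac{r+\eta}{n^2}+\frac q{n^4}\Big)\lesssim F(Y)\frac\Theta n .$$
Together with (9) and $K\ge n$, this proves (10). □

**Lemma 2.6.** *Uniformly over admissible $(s,j)$, the matrices $Y_{s,j}$ and $Y_{0,0}$ are $(n^\varepsilon r/n)$-close.*

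*Proof.* By (7), all these matrices have norm at most $2$ w.o.p. So they are $n^\kappa$-close.

Suppose they are $\Delta$-close with $n^\varepsilon r/n\le\Delta\le n^\kappa$. Then $\Theta\lesssim n^{-\varepsilon}$ in Lemma 2.5. Let $J_s$ be a Poisson variable with mean $s$, and put $\Gamma(s)=\mathbb E[G(s,J_s)]$. Differentiating gives
$$\Gamma'(s)=\mathbb E\big[\partial_sG(s,J_s)+G(s,J_s+1)-G(s,J_s)\big].$$
The pair $(s,J_s)$ is admissible w.o.p., because $s\le K_1=O(n^2\ln n)$. For $C_0$ large, (9) therefore gives $|\Gamma'|\le n^{-\varepsilon/2}\Gamma/K+\mathrm{negl}$. By Grönwall's inequality,
$$\Gamma(s)=(1+o(1))G(0,0)+\mathrm{negl}.$$
Applying (10) at most $2n\ln^2n$ times shows that $G(s,j)=(1+o(1))\Gamma(s)+\mathrm{negl}$ for every admissible $(s,j)$.

By (8), $Y_{s,j}$ and $Y_{0,0}$ are then $2\ell$-close, and $2\ell\le n^{-\kappa}\Delta$. After at most $2/\kappa$ repetitions we reach the claimed scale. □

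*Proof of Theorem 2.1.* Let $X_0$ now be arbitrary, scaled so that $V_0=1$. It suffices to prove the theorem with $2\varepsilon$ in place of $\varepsilon$.

Suppose first that $k<k_0+n^{1+\varepsilon}$. Remarks 1.1 and 1.2 give $\|\hat X_k-B_k\|\prec n^{\varepsilon-1}$. Also $\|M_k-B_k\|\prec t+\sqrt{t/n}\prec n^{\varepsilon-1}$. The claim follows from Weyl's inequality.

Otherwise put $K=\min(k-k_0,K_1)$ and $k'=k-K\ge k_0$. Then $r\le C(e^{-t}+n^{-1/2})$. By Remark 1.1(1), the matrix $X_{k'}/N_{k'}$ satisfies the assumptions of the interpolation w.o.p. We apply Lemma 2.6 conditionally on $X_{k'}$ and average. This shows that
$$Y=e^{\beta K}X_k^\circ/N_{k'}\qquad\text{and}\qquad Y'=e^{-\beta K}X_{k'}^\circ/N_{k'}+\sigma W^\circ$$
are $(n^\varepsilon r/n)$-close. In particular, $\|Y\|\prec r$. Remarks 1.1 and 1.2 give $\hat X_k=(1+O_\prec(1/n))Y+O_\prec(n^{-3/2})I_n$, so $\|\hat X_k-Y\|\prec r/n$.

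It remains to show $\|Y'-M_k\|\prec r/n$. If $K=K_1$, then $e^{-t}\le e^{-\beta K}\le n^{-2}$, and both matrices are within $O_\prec(n^{-3/2})$ of $W$. If $K<K_1$, then $k'=k_0$. In that case the two remarks give $\|X_{k_0}^\circ/N_{k_0}-B_k\|\prec1/n$. Moreover,
$$e^{-\beta K}=e^{-t}\big(1+O(n^{-1}\ln n)\big),\qquad\big|\sigma-\sqrt{1-e^{-2t}}\big|\le e^{-\beta K}\sqrt{2\beta k_0}\prec e^{-t}n^{-1/2}.$$
Since $\|W\|\prec n^{-1/2}$ and $\|W-W^\circ\|\prec n^{-3/2}$, the bound follows. □

*Proof of Theorem 2.2.* With $\xi=X_k\bullet U_k$, expand $(X_k-\xi U_k)^2$ and $(T_k-\xi)(X_k-\xi U_k)$, and apply Lemma B.1(1). The traceless parts $S_k=\mathbb E[(X_k^2)^\circ]$ and $Z_k=\mathbb E[T_kX_k^\circ]$ satisfy a closed recurrence:
$$\begin{pmatrix}S_{k+1}\\Z_{k+1}\end{pmatrix}=L\begin{pmatrix}S_k\\Z_k\end{pmatrix},\qquad L=\begin{pmatrix}1-4\delta&-2\delta\\\frac{8\delta}{n+2}&1-(n+6)\delta\end{pmatrix}.$$
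The eigenvalues of $L$ are $\theta_\pm$, and $\theta_+-\theta_-=\delta\chi>0$. Hence
$$L^k=\frac{\theta_+^k+\theta_-^k}2I_2+\frac{\theta_+^k-\theta_-^k}{\delta\chi}\Big(L-\frac{\operatorname{Tr}[L]}2I_2\Big).$$
The first row gives the formula. □

*Proof of Corollary 2.4(3).* Restart the walk at time $k-K$, with $K=K_1$, as in the proof of Theorem 2.1. By Lemma 2.6 with $\kappa$ in place of $\varepsilon$, Lemma 2.5 applies with $\Delta=n^\kappa r/n$. Now $\eta\le2n^{-3/2-\kappa}$ and $\Theta\lesssim1$.

Put $K'=K-\lceil n^{3/2}\rceil$ and repeat the Poisson averaging from $(K',K')$, using $K'+J_{s-K'}$ in place of $J_s$. By (9) and (10),
$$|G(K,K)-G(K',K')|\lesssim n^{3/2}/K+n^{3/4}/n,$$
which tends to zero. By (8), the $i$-th gaps of $Y_{K,K}$ and $Y_{K',K'}$, multiplied by $n^{3/2}$, have laws at Lévy distance $o(1)$. The gaps of $Y_{K,K}$ equal those of $\hat X_k$ up to a factor $1+O_\prec(1/n)$.

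Up to a multiple of the identity, $\sqrt n\,Y_{K',K'}=D+\sqrt\tau\,\mathrm{GOE}$ with independent summands. Here $\tau$ is of order $n^{-1/2}$, and $D=(1+O_\prec(n^{-1/2}))\sqrt n\,\hat X_{k-K+K'}$. Let $m_D(z)=\frac1n\operatorname{Tr}[(D-z)^{-1}]$. Let $\rho_\tau$ be the density whose Stieltjes transform solves $m_\tau(z)=m_D(z+\tau m_\tau(z))$, that is, the free convolution with a semicircle of variance $\tau$. Let $y_i$ be its quantile, defined like $\gamma_i$.

We use the following case of a result of Landon and Yau [13, Theorem 2.5 and Lemma 3.2]. Suppose that:

- $D$ is deterministic and has bounded norm;
- $\operatorname{Im}m_D$ is bounded above and away from zero for $|\operatorname{Re}z-\gamma_i|<n^{-1/8}$ and $n^{-3/4}\le\operatorname{Im}z\le10$;
- $|y_i-\gamma_i|<\frac12n^{-1/8}$.

Then $\rho_\tau(y_i)$ is bounded above and away from zero. Moreover, the $i$-th gap of $D+\sqrt\tau\,\mathrm{GOE}$ times $n\rho_\tau(y_i)$, and the $i$-th GOE gap times $n\rho_{\rm sc}(\gamma_i)$, give asymptotically equal expectations for each test function in $C_c^\infty$.

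By the rigidity in part (1), w.o.p. $\|D\|\le3$ and $m_D$ is within $o(1)$ of the Stieltjes transform of $\rho_{\rm sc}$ on this domain. The free convolution moves quantiles by at most $2\sqrt\tau=O(n^{-1/4})$. So the hypotheses hold w.o.p.

Finally, $|\tau m_\tau|\le\sqrt\tau$, and $\tau\operatorname{Im}m_\tau(y_i)$ is of order $n^{-1/2}$. Thus $y_i+\tau m_\tau(y_i)$ lies in the domain, and the equation for $m_\tau$ gives $\rho_\tau(y_i)=\rho_{\rm sc}(\gamma_i)+o(1)$. Conditioning on $D$ completes the proof. □

### 2.4 Concentration of the norm

Theorem 2.1 describes the shape of the spectrum for all $k$. By Remark 1.2, its scale $\sqrt{V_k}$ is essentially deterministic for $k\le n^{4-\varepsilon}$. The exponent $4$ cannot be increased.

**Theorem 2.7.** *If $k/n^4\to\vartheta\in(0,\infty)$, then for arbitrary $X_0$, the variable $\ln\big(N_k^2/(\varrho^kV_0)\big)$ converges in distribution to $\mathcal N(-4\vartheta,8\vartheta)$.*

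*Proof.* We may replace $N_k^2$ by $V_k$. Write $V_{j+1}=\varrho V_j(1+d_j)$ as in Appendix A. By (16), both $\sum_{j<k}\mathbb E[|d_j|^3+d_j^4]$ and $\sum_{j<n^3}\mathbb E[d_j^2]$ tend to zero.

For $j\ge n^3$, Remark 1.1 and Corollary 2.4(1) give $|T_j|+\|X_j\|\prec n^{-1/2}N_j$. Then (15) and Lemma B.1(2) yield, w.o.p. for all $n^3\le j<k$,
$$\mathbb E[d_j^2\mid X_j]=(12-4+o(1))\,n^{-4}.$$
The martingale central limit theorem shows that $\sum d_j$ converges in distribution to $\mathcal N(0,8\vartheta)$. The fourth-moment bound shows that $\sum d_j^2\to8\vartheta$ in probability. Now use $\ln(1+d)=d-d^2/2+O(|d|^3)$. □

## 3 An Application

The estimator of Leventhal and Lewis [14] learns the Hessian $H$ of a quadratic function from the curvatures $\mathbf u_k^TH\mathbf u_k$, each of which is a second difference of function values. Its update is
$$H_{k+1}=H_k-\big((H_k-H)\bullet U_k\big)U_k,$$
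so $X_k=H_k-H$ is an MRP. To use $H_k$ as a preconditioner, one needs control of this error in spectral norm.

**Corollary 3.1.** *For every $X_0$ and every $k\ge0$, w.o.p.,*
$$\|X_k\|\le10e^{-2t}\|X_0\|+3e^{-t}\frac{\|X_0\|_F}{\sqrt n}\le13e^{-t}\|X_0\|.$$

*Proof.* We have $V_k\le(1+o(1))e^{-2t}V_0$ w.o.p. For $k\le n^{7/2}$ this follows from Remark 1.2. For larger $k$ it follows from Markov's inequality, since $\mathbb E[V_k]\le e^{-2t(1+c_n)}V_0$ and $2tc_n\ge\sqrt n/2$.

Also, w.o.p., $\|B_k\|\le9\|X_0\|$ and $\|W\|\le(2+o(1))/\sqrt n$. Apply Theorem 2.1 with $\varepsilon=1/4$ to $\lambda_1$ and $-\lambda_n$, and multiply by $\sqrt{V_k}$. □

Thus $n(n+2)\ln(13/\epsilon)$ measurements reduce the spectral error by a factor $\epsilon$. If $H$ is positive definite and $H_0=0$, then $H_k$ is positive definite w.o.p. once $k>n(n+2)\ln(13\operatorname{cond}H)$.

For $X_0=\pm I_n$, a bound through the Frobenius norm needs about $\frac12n^2\ln n$ additional measurements. For the same start and $k=o(n^3)$, the corollary is tight up to its constant, because $\|X_k\|\ge\sqrt{V_k/n}\ge(1-o(1))e^{-t}/\sqrt2$ w.o.p.

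## 4 Discussion and Conclusions

We have extended the expectation formulas of [17] to a description of all eigenvalues of the iterates. Apart from Theorem 2.2, the results concern large $n$, and we have not made the required size of $n$ explicit. We have not determined the earliest time at which Corollary 2.4(3) holds.

The closest earlier results are [17] and the journal paper [18], which derives tail bounds from the expectation by Markov's inequality. Maritan, Schenato and Dey [15] give further error bounds for this estimator. Gower and Richtárik [10] analyze a general family of such updates in expectation, and Anderson et al. [5] bound higher moments of the error of randomized iterative methods. To our knowledge, none of these works locates individual eigenvalues of $X_k$. The difference between typical and expected error seen in Theorem 2.7 was discussed for the Kaczmarz method by Agaskar, Wang and Lu [2].

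Several ideas in the proof have precedents. Diffusion models for high-dimensional stochastic gradient descent are developed in [16]. Brailovskaya and van Handel [7] compare the spectra of sums of independent matrices with Gaussian models. Tao and Vu [19] transfer tail bounds from Gaussian matrices by Lindeberg's method, and the induction on scales follows the self-consistent comparison of Knowles and Yin [11]. Smoothed eigenvalues are used for comparison in [12]; the smoothing chosen here is the Fermi level of statistical mechanics. Reducing bulk statistics to a small Gaussian component is the standard strategy described in [13]. The ingredients specific to MRP are the rank-one derivative bounds of Appendix C and Lemma 2.5, which handles the dependence between a step and its direction.

## A Miscellaneous

*Proof of Remarks 1.1 and 1.2.* We use Burkholder's inequality in the form $\|\sum_jD_j\|_{L^p}^2\le C_p\sum_j\|D_j\|_{L^p}^2$, for martingale differences $D_j$ and $p\ge2$. Bounds for every fixed $p$ imply $\prec$-bounds by Markov's inequality.

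Write $\xi_j=X_j\bullet U_j=\alpha T_j+\zeta_j$. By Lemma B.1(2), $\zeta_j$ is conditionally centered, with conditional $L^p$ norm at most $C_pN_j/n$. Since $T_{j+1}=(1-\alpha)T_j-\zeta_j$ and $\sum_j(1-\alpha)^{2j}\le n$, the first claim of Remark 1.1(1) follows.

Next, $V_{j+1}=V_j-(1+c_n)\xi_j^2+2c_nT_j\xi_j$, and $\mathbb E[\xi_j^2\mid X_j]=\beta(2N_j^2+T_j^2)$. The equation defining $c_n$ gives $\mathbb E[V_{j+1}\mid X_j]=\varrho V_j$. Thus $V_{j+1}=\varrho V_j(1+d_j)$, with martingale differences
$$d_j=\frac{-(1+c_n)\big(\zeta_j^2-\mathbb E[\zeta_j^2\mid X_j]\big)+2\big(c_n-(1+c_n)\alpha\big)T_j\zeta_j}{\varrho V_j}.\tag{15}$$
The conditional $L^p$ norm of $d_j$ is at most $C_pn^{-2}(1+|T_j|/N_j)$, and $|T_j|/N_j\le\sqrt n$. In particular, $d_j\prec n^{-3/2}$, so $N_0\le2N_{k_0}$ w.o.p. As $(1-\alpha)^{k_0}\le n^{-2}$, we obtain $T_{k_0}\prec n^{-1/2}N_{k_0}$. Restarting the walk at time $k-k_0$ proves the second claim of Remark 1.1(1). Consequently,
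$$\|d_j\|_{L^p}\le C_pn^{-3/2}\quad(j<k_0),\qquad\|d_j\|_{L^p}\le C_pn^{-2}\quad(j\ge k_0).\tag{16}$$
With $v=k_0n^{-3}+kn^{-4}$, we get $\sum_{j<k}d_j\prec\sqrt v$ and $\sum_{j<k}d_j^2\prec v$. Remark 1.2 follows, because $|\ln(1+d)-d|\le d^2$ for $|d|\le\frac12$.

A sum of $n$ of the matrices $U_j$ has norm at most $5$ w.o.p. Indeed, an $n\times n$ standard Gaussian matrix has norm at most $(2+o(1))\sqrt n$ [8], and its columns have length $(1+o(1))\sqrt n$, w.o.p. Now $X_k-B_k=-\sum_{j<k}e_jU_j$ with $e_j=\xi_j-\alpha(1-\alpha)^jT_0\prec N_0/n$. The $U_j$ are positive semidefinite, so $\|X_k-B_k\|\le\max_j|e_j|\,\|\sum_{j<k}U_j\|$. This proves Remark 1.1(2).

Splitting into blocks of length $n$ gives $\|\sum_{j<k_0}(1-\alpha)^jU_j\|\le5/(1-e^{-1})<7.95$ w.o.p. The remaining weights sum to at most $1/n$. Since $|T_0|\le\sqrt nN_0$, both claims of Remark 1.1(3) follow. □

## B Expectations

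**Lemma B.1.** *Let $\mathbf u$ be a uniform unit vector and $X$ a symmetric matrix. Put $U=\mathbf u\mathbf u^T$, $T=\operatorname{Tr}[X]$, $\xi=X\bullet U$ and $\zeta=\xi-\alpha T$.*

1. *$\mathbb E[\xi]=\alpha T$, $\ \mathbb E[\xi U]=\beta(2X+TI_n)$, and*
$$\mathbb E[\xi^2U]=\frac{8X^2+4TX+(T^2+2\|X\|_F^2)I_n}{n(n+2)(n+4)}.$$
2. *$\|\zeta\|_{L^p}\le C_p\|X\|_F/n$, $\ \mathbb E[\zeta^2]=2\beta\|X^\circ\|_F^2$, and*
$$\mathbb E[\zeta^4]=\frac{12\|X^\circ\|_F^4+48\operatorname{Tr}[(X^\circ)^4]}{n(n+2)(n+4)(n+6)}.$$
3. *Suppose $\|X\|_F\le2$ and $|T|\le1$. For an orthonormal basis $(\mathbf e_l)$ and $p_l=\langle\mathbf u,\mathbf e_l\rangle^2$,*
$$\big|\mathbb E[(\xi^2-2\beta\|X\|_F^2)p_lp_{l'}]\big|\le Cn^{-4}\big(n^{-1}+T^2+\|X\mathbf e_l\|^2+\|X\mathbf e_{l'}\|^2\big),$$
$$\big|\mathbb E[\xi^3p_lp_{l'}p_{l''}]\big|\le Cn^{-6}(|T|+\|X\|).$$

*Proof.* Part (1) is [17, Lemma B.1]. As there, write $\mathbf u=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. Since $\mathbf u$ and $\|\mathbf g\|$ are independent,
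$$\mathbb E\prod_{i=1}^m\mathbf u^TA_i\mathbf u=\frac{\mathbb E\prod_{i=1}^m\mathbf g^TA_i\mathbf g}{n(n+2)\cdots(n+2m-2)}.$$
The numerator is a sum, over set partitions, of products of joint cumulants. The cumulant of a block of size $b$ is $2^{b-1}$ times the sum, over its cyclic orders, of the trace of the product of its matrices. Taking every $A_i=X^\circ$ proves (2).

For (3), the matrices are copies of $X$ and the projectors $\mathbf e_l\mathbf e_l^T$. In the first estimate, the partitions in which the two copies of $X$ form a block of their own contribute $2\|X\|_F^2\beta^{-1}\mathbb E[p_lp_{l'}]$ to the numerator. This yields $2\beta\|X\|_F^2\mathbb E[p_lp_{l'}]+O(n^{-5})$.

In every other partition, each copy of $X$ either stands alone and gives a factor $T$, or is adjacent to a projector. By Cauchy–Schwarz, such terms are $O(T^2+\|X\mathbf e_l\|^2+\|X\mathbf e_{l'}\|^2)$.

In the second estimate, some block contains an odd number of copies of $X$. Its cumulant is $O(|T|+\|X\|)$, and all other cumulants are $O(1)$. □

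**Lemma B.2.** *Let $A$ be deterministic and symmetric, and let $\sigma\in[0,1]$.*

1. *$\|W\|\le(2+n^{-1/4})/\sqrt n$ w.o.p., $\ \|W-W^\circ\|\prec n^{-3/2}$, and $\lambda_i(A+\sigma W)-\mathbb E\lambda_i(A+\sigma W)\prec1/n$.*
2. *Let $\sigma>0$ and fix $\kappa>0$. W.o.p., every interval of length $\sigma n^{-3/2}$ contains at most $n^\kappa$ eigenvalues of $A+\sigma W$. The same holds for $A+\sigma W^\circ$.*
3. *If $\operatorname{Tr}[A]=0$ and $n\|A\|_F^2\to0$, then the joint law of the eigenvalues of $A+W$ has $\chi^2$-divergence $o(1)$ from that of $W$. In particular, limit laws and w.o.p. events for the spectrum carry over from $W$ to $A+W$.*

*Proof.* Part (1) follows from the standard GOE norm bound [8] and Gaussian concentration, since eigenvalues are $1$-Lipschitz in the Frobenius norm.

For (2), we use [3, Theorem 2]. It states that an interval $I$ contains at least $m$ eigenvalues of a deterministic symmetric matrix plus a GOE matrix with probability at most $(Cn|I|)^m/m!$, where $C$ is absolute. After rescaling, a fixed interval of length $\sigma n^{-3/2}$ contains more than $n^\kappa/2$ eigenvalues with negligible probability. By (1), the spectrum lies w.o.p. in $O(n^2)$ fixed cells of a grid of this mesh. Take a union bound. Passing to $W^\circ$ only translates the spectrum.

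For (3), let $Q$ be Haar distributed on $SO(n)$. The matrices $A+W$ and $QAQ^T+W$ have the same eigenvalue law. A Gaussian integration shows that the $\chi^2$-divergence of the latter matrix from $W$ is $\mathbb E[e^Z]-1$, where $Z=(A\bullet QAQ^T)/(2\beta)$.

Here $A\bullet QAQ^T$ is a quadratic form in the entries of $Q$, with matrix $A\otimes A$ and mean $\operatorname{Tr}[A]^2/n=0$. The matrix $Q$ is centered, and its $1$-Lipschitz functions are sub-Gaussian on the scale $n^{-1/2}$ [4, Section 4.4]. For such a random vector, [1, Theorem 2.3] bounds the probability that a quadratic form with matrix $E$ deviates from its mean by $y$ by
$$2\exp\big(-c\min(n^2y^2/\|E\|_F^2,\ ny/\|E\|)\big).$$
So $Z$ has sub-exponential norm $O(n\|A\|_F^2)=o(1)$, and $\mathbb E[e^Z]\to1$. The last sentence of (3) follows from Cauchy–Schwarz. □

## C Smoothed Eigenvalues

Let $f$, $\mu_i$ and $F$ be as in Section 2.3. All constants in this appendix are absolute.

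### C.1 Approximation

**Lemma C.1.** *The function $\mu_i$ is smooth. It satisfies $\mu_i(Y+sI_n)=\mu_i(Y)+s$ and $|\mu_i-\lambda_i|\le\eta\ln(2n)$. Moreover, $|DF(Y)[E]|\le F(Y)\|E\|/\eta$.*

*Proof.* The function $\operatorname{Tr}[f((Y-\mu)/\eta)]$ is smooth and has negative derivative in $\mu$. At $\mu=\lambda_i+\eta\ln(2n)$ it is at most $i-1+\frac n{2n+1}<i-\frac12$. At $\mu=\lambda_i-\eta\ln(2n)$ it is at least $i-\frac i{2n+1}>i-\frac12$. This locates $\mu_i$, and the translation rule is immediate.

By the implicit function theorem, $\mu_i$ is smooth, and $D\mu_i[E]=\operatorname{Tr}[PE]/\operatorname{Tr}[P]$ with the positive definite matrix $P=f'((Y-\mu_i)/\eta)$. Hence $|D\mu_i[E]|\le\|E\|$. Finally, $0\le f'\le f$. □

### C.2 Derivatives in rank-one directions

**Lemma C.2.** *Let $Y$ have eigenvalues $\lambda_l$ and orthonormal eigenvectors $\mathbf e_l$, and let $q=\sup_y\sum_l(\eta+|y-\lambda_l|)^{-1}$. For a unit vector $\mathbf u$, put $p_l=\langle\mathbf u,\mathbf e_l\rangle^2$, $p_*=\max_lp_l$, $U=\mathbf u\mathbf u^T$ and $\phi(s)=F(Y+sU^\circ)$.*

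1. *For $m=1,2,3$, we have $\phi^{(m)}(0)=P_m(p)$ for a homogeneous polynomial $P_m$ of degree $m$. Its coefficients do not depend on $\mathbf u$, and their absolute values sum to at most $CF(Y)q^{m-1}/\eta$.*
2. *We can write $P_2=\sum_{l,l'}c_{ll'}p_lp_{l'}$ so that, for all $z_1,\dots,z_n\ge0$,*
$$\sum_{l,l'}|c_{ll'}|(z_l+z_{l'})\le\frac{CF(Y)}\eta\max_l\sum_{l'}\frac{z_l+z_{l'}}{\eta+|\lambda_l-\lambda_{l'}|}.$$
3. *If $|s|p_*q\le\frac14$, then $|\phi^{(4)}(s)|\le CF(Y)q^3p_*^4/\eta$.*

*Proof.* By scaling we may take $\eta=1$, so that $q\ge1$. Fix $i$ and put
$$h(s)=\mu_i(Y+sU),\qquad\Phi(s,y)=\operatorname{Tr}[f(Y+sU-y)],\qquad g_s(z)=\mathbf u^T(z-Y-sU)^{-1}\mathbf u .$$

*Step 1: derivatives of $\Phi$.* The Sherman–Morrison formula gives $g_s=g_0/(1-sg_0)$, and hence $\partial_sg_s=g_s^2$. Also $\partial_s\Phi=\mathbf u^Tf'(Y+sU-y)\mathbf u$. By Cauchy's formula, for $a\ge1$,
$$\partial_s^a\partial_y^b\Phi(0,y)=(-1)^b(a-1)!\sum_{l_1,\dots,l_a}p_{l_1}\cdots p_{l_a}\,\frac1{2\pi\mathrm i}\oint\frac{f^{(b+1)}(z-y)\,dz}{(z-\lambda_{l_1})\cdots(z-\lambda_{l_a})}.$$
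The function $f'(z)=1/(4\cosh^2(z/2))$ is analytic for $|\operatorname{Im}z|\le2$, and its modulus there is comparable to $e^{-|\operatorname{Re}z|}$. Therefore $|f^{(b+1)}(z)|\le Cf'(v)$ whenever $v$ is real, $|z-v|\le1$ and $b\le4$.

For each monomial, integrate over the boundary of the union of the unit discs centered at $\lambda_{l_1},\dots,\lambda_{l_a}$. On the arc belonging to $\lambda_{l_j}$ we have $|z-\lambda_{l_{j'}}|\ge\frac13(1+|\lambda_{l_j}-\lambda_{l_{j'}}|)$. So, for $a\le4$, the coefficient of the monomial has absolute value at most
$$C\sum_{j=1}^af'(\lambda_{l_j}-y)\prod_{j'\ne j}\frac1{1+|\lambda_{l_j}-\lambda_{l_{j'}}|}.\tag{17}$$

*Step 2: derivatives of $h$.* Take $y=h(0)$. Put $S=-\partial_y\Phi=\sum_lf'(\lambda_l-y)$ and $\rho_l=f'(\lambda_l-y)/S$. Then $\rho$ is a probability vector, and $h'(0)=\langle\rho,p\rangle$.

For a polynomial $P$ in $p$, let $\overline P$ be obtained by taking absolute values of its coefficients. For $v\in\mathbb R_+^n$, let
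$$Q(v)=\sup_{y'}\sum_l\frac{v_l}{1+|y'-\lambda_l|},$$
so that $Q(v)\ge\max_lv_l\ge\langle\rho,v\rangle$. By (17),
$$\overline{\partial_s^a\partial_y^b\Phi}(v)\le CS\langle\rho,v\rangle Q(v)^{a-1}\quad(a\ge1).$$
We also have $|\partial_y^b\Phi|\le CS$ for $b\ge1$.

Differentiate the identity $\Phi(s,h(s))=i-\frac12$ a total of $m$ times. This expresses $h^{(m)}$ as a fixed linear combination of terms
$$S^{-1}\,\partial_s^a\partial_y^b\Phi\cdot h^{(m_1)}\cdots h^{(m_b)},\qquad a+m_1+\dots+m_b=m,\quad1\le m_j<m .$$
By induction, for $m\le4$, $h^{(m)}(0)$ is a homogeneous polynomial of degree $m$ in $p$, and
$$\overline{h^{(m)}(0)}(v)\le C\langle\rho,v\rangle Q(v)^{m-1}.\tag{18}$$
For $m=2$, the coefficient of $p_lp_{l'}$ has absolute value at most
$$C\Big(\frac{\rho_l+\rho_{l'}}{1+|\lambda_l-\lambda_{l'}|}+\rho_l\rho_{l'}\Big).\tag{19}$$

*Step 3: claims (1) and (2).* Write $h_i$ for the function $h$ belonging to the index $i$. Then $\phi=f\circ\Psi$, where $\Psi(s)=\sum_iw_i(h_i(s)-s/n)-x$. Since $\sum_lp_l=1$, we may write $\Psi'(0)$ as a linear form in $p$ whose absolute coefficients sum to at most $2$. We also have $|f^{(m)}|\le Cf$ on $\mathbb R$. The chain rule and (18) with $v=(1,\dots,1)$ prove (1).

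For (2), use $\phi''=f'(\Psi)\Psi''+f''(\Psi)\Psi'^2$. The first term of (19) gives the stated bound directly. All other terms contribute at most $CF(Y)\max_lz_l$, which is covered by the summand $l'=l$.

*Step 4: claim (3).* Let $Q_s$ be the quantity $Q(p)$ computed for $Y+sU$ in place of $Y$. Then $Q_0\le p_*q$. For $\operatorname{Im}z\ge1$ and $|s|p_*q\le\frac14$, we have $|sg_0(z)|\le\sqrt2\,|s|Q_0<\frac12$. Hence
$$|\operatorname{Im}g_s(z)|=\frac{|\operatorname{Im}g_0(z)|}{|1-sg_0(z)|^2}\le4|\operatorname{Im}g_0(z)|.$$
The integral $\int_1^\infty(d^2+v^2)^{-1}dv$ is comparable to $(1+|d|)^{-1}$. So $Q_s$ is comparable to $\sup_y\int_1^\infty|\operatorname{Im}g_s(y+\mathrm iv)|\,dv/v$. It follows that $Q_s\le Cp_*q$ on this range of $s$.

Apply (18) at the matrix $Y+sU$. This gives $|h^{(m)}(s)|\le Ch'(s)(p_*q)^{m-1}$. The case $m=2$ and Grönwall's inequality yield $h'(s)\le Ch'(0)\le Cp_*$. As $p_*\ge1/n$, we obtain
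$$|\Psi^{(m)}(s)|\le Cp_*^mq^{m-1}\qquad(1\le m\le4).$$
In particular, $|\Psi(s)-\Psi(0)|\le C$, so $\phi(s)\le CF(Y)$. The chain rule and $q\ge1$ now give (3). □
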